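# A Short Derivation of the Optimal Linear Filter for Discrete-Time Systems with Infinite-Dimensional Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varley, Molloy, and Nair obtained an explicit minimum mean square error linear filter for a finite-dimensional state observed through a field in wide-sense stationary noise. We give a short proof of their theorem under the same assumptions: a bounded and integrable measurement function and noise covariance, an almost everywhere invertible noise spectrum, and integrability conditions on one explicit kernel. The proof is an induction in which the estimation error is correlated with the state and with the noise separately. The two contributions to its correlation with the measurement cancel, which gives optimality, and the first correlation is already the error covariance. No closed subspace, integral equation for the gain, or finite-dimensional Kalman filter theorem is needed. We also recover the necessary and sufficient condition on the gain and, under detectability, the convergence of the covariances.

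*Index Terms:* Kalman filtering, random fields, state estimation.

## I. Introduction

A camera or lidar may return millions of values that depend on a state with only a few components. Varley, Molloy, and Nair [1] model such a measurement as a field $z_k(i)=\gamma(i)x_k+v_k(i)$ on $\mathbb R^d$, where the noise $v_k$ is stationary in $i$. Under the assumptions recalled in Section III, their main theorem gives the optimal linear gain as $P_kf(i)$. Here $P_k$ is the error covariance, which obeys a matrix recursion, and $f$ is a fixed kernel given by a Fourier transform.

This article explains that formula by one cancellation. The kernel $f$ is such that $\int fv_k$ has correlation $\gamma(i)^\top$ with $v_k(i)$. As a result, the filter error $e_k$ satisfies

$$E[e_kx_k^\top]=P_k,\qquad E[e_kv_k(i)^\top]=-P_k\gamma(i)^\top .$$

The error is therefore orthogonal to $\gamma(i)x_k+v_k(i)$. Optimality and the covariance formula both follow from this.

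### A. Literature Review

The filter first appeared in [2], for Gaussian noise on a one-dimensional domain, by a variational argument that gives necessary conditions. The derivation in [1] treats the general model by projecting onto an innovation subspace and solving the resulting integral equation. The model, the kernel $f$, and the filter equations below are due to these two works. Earlier distributed-parameter filters are surveyed in [1].

The ingredients of our proof are classical. The orthogonality principle underlies Kalman's derivation [3]. The gain formula $K=PH^\top R^{-1}$, and the identity $E[ex^\top]=E[ee^\top]$ for an optimal error, are standard in finite dimensions [4], [5]. The kernel $f$ is the matched filter for coloured noise, an idea found already in Grenander's work [6].

Two other finite-dimensional approaches are relevant. A long measurement vector can be compressed without loss to the dimension of the state [7], [8]. The Kalman filter also has a concise derivation from the Gauss–Markov theorem [9]. Section VI compares these routes with ours.

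### B. Contributions

Our contribution is a direct proof of the main theorem of [1] (Theorem 4.3 there, Theorem 4.2 here). It establishes optimality among all linear integral estimates based on the whole measurement history, both covariance recursions, and uniqueness of the gain. Its only inputs are Fubini's theorem, basic properties of the Fourier transform, and the expansion of a square.

The argument also avoids a difficulty in [1], where the space of linear estimates is asserted to be closed. That space need not be closed, as an example in Section VI shows, and our proof confirms that the filter is optimal regardless. In addition, we allow a complex noise spectrum, which requires a transpose in the formula for $f$.

For completeness we prove the optimality condition [1, Thm. 4.1] and, under detectability, the convergence result [1, Thm. 5.2]. Neither is used in the main proof.

### C. Organization

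Section II collects the elementary facts we use, and Section III states the model. Section IV derives the filter and the optimality condition. Section V treats stability, and Section VI compares the argument with earlier ones.

## II. Preliminaries

### A. Hilbert Space of Random Variables

Let $\mathcal H$ be the space of real random variables with finite second moment, identified when equal almost surely. For random vectors, $x\perp y$ means $E[xy^\top]=0$, and we call $E[xx^\top]$ the covariance of $x$.

Let $M$ be any subspace of $\mathcal H$, closed or not, and let $x\in\mathcal H^n$ and $\hat x\in M^n$. For $y\in M^n$ and $t\in\mathbb R$,

$$E\|x-\hat x-ty\|^2=E\|x-\hat x\|^2-2tE[(x-\hat x)^\top y]+t^2E\|y\|^2 .$$

Hence $\hat x$ minimizes the mean square error over $M^n$ if and only if $x-\hat x\perp M$, and it is then the only minimizer. This is the *orthogonality principle*.

### B. Random Fields

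Integrals are over $\mathbb R^d$. Let $y$ be a jointly measurable random field with $E\|y(i)\|^2$ essentially bounded, and let $\phi\in L_1$ be a matrix function. By the Cauchy–Schwarz inequality and Tonelli's theorem,

$$E\Big(\int\|\phi\|\,\|y\|\Big)^2\le\|\phi\|_{L_1}\int\|\phi(i)\|\,E\|y(i)\|^2\,di<\infty .$$

So $\int\phi y$ has entries in $\mathcal H$. For any vector $\xi$ with entries in $\mathcal H$, Fubini's theorem then gives

$$E\Big[\Big(\int\phi y\Big)\xi^\top\Big]=\int\phi(i)\,E[y(i)\xi^\top]\,di. \tag{1}$$

Every exchange of expectation and integration below is an instance of (1).

### C. The Multi-Dimensional Fourier Transform

Write $\bar g(\omega)=\int g(i)e^{-2\pi j\omega\cdot i}di$, taken entrywise. We use three standard facts [10, Ch. 1].

- The transform is injective on $L_1$.
- If $g,h\in L_1$, then $g*h\in L_1$, and its transform is $\bar g\,\bar h$.
- If $h\in L_1\cap L_2$, then $g=\mathcal F^{-1}\{h\}$ is in $L_2$. If also $g\in L_1$, then $\bar g=h$ almost everywhere.

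## III. Problem Formulation and Assumptions

The state $x_k\in\mathbb R^n$ and the measurement $z_k(i)\in\mathbb R^m$ obey

$$x_k=Ax_{k-1}+w_{k-1},\qquad z_k(i)=\gamma(i)x_k+v_k(i),\qquad k\ge1,\ i\in\mathbb R^d. \tag{2}$$

The noises have zero mean, each field $v_k$ is jointly measurable, and

$$E[w_kw_l^\top]=Q\delta_{k-l},\qquad E[v_k(i)v_l(i')^\top]=R(i-i')\delta_{k-l},\qquad E[v_k(i)w_l^\top]=0,$$

with $Q>0$. As is implicit in [1], $x_0\in\mathcal H^n$ is uncorrelated with the noises.

Call a matrix function *admissible* if it is real and lies in $L_1\cap L_2$. Admissible gains $\kappa_k:\mathbb R^d\to\mathbb R^{n\times m}$ define the filter

$$\hat x_k=A\hat x_{k-1}+\int\kappa_k(i)s_k(i)\,di,\qquad s_k(i)\triangleq z_k(i)-\gamma(i)A\hat x_{k-1}. \tag{3}$$

Its prior and posterior errors are $e_k^-\triangleq x_k-A\hat x_{k-1}$ and $e_k\triangleq x_k-\hat x_k$. The initial estimate $\hat x_0$ is a given vector, and $P_0\triangleq E[e_0e_0^\top]$. Subtracting $A^k\hat x_0$ from $x_k$ and $\hat x_k$, and $\gamma A^k\hat x_0$ from $z_k$, changes none of the errors. We make this shift and so take $\hat x_0=0$.

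The linear estimates available at time $k$ have their entries in

$$M_k\triangleq\Big\{\sum_{l=1}^k\int\phi_l(i)z_l(i)\,di\ :\ \phi_l:\mathbb R^d\to\mathbb R^{1\times m}\text{ admissible}\Big\},\qquad M_0\triangleq\{0\}.$$

In particular, $\hat x_k\in M_k^n$. An estimate of $x_k$ is *optimal* if it minimizes the mean square error over all of $M_k^n$. The noise model gives

$$w_{k-1}\perp x_{k-1},\,M_{k-1}\qquad\text{and}\qquad v_k(i)\perp x_k,\,M_{k-1},\,e_k^- . \tag{4}$$

Our assumptions are those of [1].

- **A1:** $\gamma\in L_1\cap L_\infty$.
- **A2:** $R\in L_1\cap L_\infty$.
- **A3:** $\bar R(\omega)$ is invertible for almost all $\omega$.
- **A4:** $(\bar R^{-1}\bar\gamma)^\top\in L_1\cap L_2$, and its inverse Fourier transform is in $L_1$.

Define

$$f\triangleq\mathcal F^{-1}\{(\bar R^{-1}\bar\gamma)^\top\},\qquad S\triangleq\int f(i)\gamma(i)\,di .$$

Replacing $\omega$ by $-\omega$ conjugates $\bar R^{-1}\bar\gamma$, so $f$ is real. It is therefore admissible.

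In [1], A3 also takes $\bar R(\omega)$ to be real. Since $R(-i)=R(i)^\top$, the matrix $\bar R(\omega)$ is Hermitian, so in that case it is symmetric. Then $(\bar R^{-1}\bar\gamma)^\top=\bar\gamma^\top\bar R^{-1}$, and A4, $f$, and $S$ are exactly as in [1].

## IV. Optimal Linear Filter Derivation

### A. The Filtered Noise

The following lemma contains all we need to know about $f$.

**Lemma 4.1.** *Let A1–A4 hold, and put $u_k\triangleq\int f(i)v_k(i)\,di$. Then*

$$E[v_k(i)u_k^\top]=\gamma(i)\ \text{ for almost all } i,\qquad E[u_ku_k^\top]=S .$$

*In particular, $S$ is symmetric and positive semi-definite.*

*Proof.* By (1), $E[v_k(i)u_k^\top]=(R*f^\top)(i)$. This function has transform $\bar R\bar f^\top=\bar\gamma$, so it equals $\gamma$ almost everywhere. Multiplying on the left by $f(i)$ and integrating gives the second identity. ∎

### B. The Optimal Filter

**Theorem 4.2.** *Let A1–A4 hold for the system of Section III. The equations*

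$$P_{k|k-1}=AP_{k-1}A^\top+Q,\qquad P_k=P_{k|k-1}(I+SP_{k|k-1})^{-1},\qquad \kappa_k(i)=P_kf(i)$$

*define admissible gains. For every $k\ge1$, the resulting $\hat x_k$ is the unique optimal estimate, and $e_k^-$ and $e_k$ have covariances $P_{k|k-1}$ and $P_k$. The gain that produces $\hat x_k$ from $\hat x_{k-1}$ is unique up to a null set.*

*Proof.* Since $Q>0$ and $S\ge0$, we have successively $P_{k|k-1}>0$ and $P_k=(P_{k|k-1}^{-1}+S)^{-1}>0$. Thus the gains are well defined and admissible, and $(I-P_kS)P_{k|k-1}=P_k$.

By the orthogonality principle, optimality and the formula for the covariance of $e_k$ follow from

$$e_k\perp M_k,\qquad E[e_ke_k^\top]=P_k. \tag{5}$$

This holds at $k=0$. Assume it at $k-1$. By (4), the error $e_k^-=Ae_{k-1}+w_{k-1}$ is orthogonal to $M_{k-1}$ and has covariance $P_{k|k-1}$. Since $x_k-e_k^-\in M_{k-1}^n$, also $E[e_k^-x_k^\top]=P_{k|k-1}$.

Substituting $s_k=\gamma e_k^-+v_k$ in (3) gives

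$$e_k=(I-P_kS)e_k^--P_ku_k .$$

Both terms are orthogonal to $M_{k-1}$. By (4), only the first is correlated with $x_k$, and only the second with $v_k(i)$. Lemma 4.1 therefore gives, for almost all $i$,

$$E[e_kx_k^\top]=(I-P_kS)P_{k|k-1}=P_k,\qquad E[e_kv_k(i)^\top]=-P_k\gamma(i)^\top. \tag{6}$$

Hence $E[e_kz_k(i)^\top]=P_k\gamma(i)^\top-P_k\gamma(i)^\top=0$, and so $e_k\perp M_k$. In particular $e_k\perp\hat x_k$, so $E[e_ke_k^\top]=E[e_kx_k^\top]=P_k$. This proves (5).

Finally, if $\kappa_k+\alpha$ produces the same estimate, then $\int\alpha s_k=0$. Correlating with $v_k(i)$ gives $R*\alpha^\top=0$. Thus $\bar R\bar\alpha^\top=0$, and $\alpha=0$ almost everywhere by A3. ∎

### C. Optimality Conditions

The proof above did not pass through the integral equation of [1]. That equation results from the same kind of calculation with an arbitrary gain, and it does not require A3 or A4.

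**Theorem 4.3.** *Let A1 and A2 hold, fix admissible gains before time $k$, and let $P_{k|k-1}$ be the covariance of $e_k^-$. An admissible $\kappa_k$ minimizes $E\|e_k\|^2$ among admissible gains if and only if, for almost all $i'$,*

$$\int\kappa_k(i)\big(\gamma(i)P_{k|k-1}\gamma(i')^\top+R(i-i')\big)\,di=P_{k|k-1}\gamma(i')^\top. \tag{7}$$

*If $A\hat x_{k-1}$ is the best estimate of $x_k$ in $M_{k-1}^n$, then (7) is also equivalent to $\hat x_k$ being optimal.*

*Proof.* We have $e_k=e_k^--\int\kappa_ks_k$. By the orthogonality principle, $\kappa_k$ is a minimizer exactly when $e_k\perp\int\phi s_k$ for every admissible $\phi$. By (1), this says that $E[e_ks_k(i')^\top]=0$ almost everywhere. Since $s_k=\gamma e_k^-+v_k$ and $e_k^-\perp v_k(i)$, this correlation is the right side of (7) minus the left side.

Under the last hypothesis, $e_k^-\perp M_{k-1}$, and hence $e_k\perp M_{k-1}$ by (4). The entries of $z_k(i')-s_k(i')$ lie in $M_{k-1}$, so $E[e_kz_k(i')^\top]=E[e_ks_k(i')^\top]$. Thus (7) holds if and only if $e_k\perp M_k$. ∎

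## V. Optimal Linear Filter Stability

By Lemma 4.1, $S$ has a positive semi-definite square root $G$. For symmetric $X$ with $N_X\triangleq I+GXG$ invertible, put

$$L_X\triangleq AXGN_X^{-1},\qquad \Phi(X)\triangleq AXA^\top-L_XN_XL_X^\top+Q .$$

The identity $(I+SX)^{-1}=I-GN_X^{-1}GX$ shows that $P_{k+1|k}=\Phi(P_{k|k-1})$. A solution of $X=\Phi(X)$ is *stabilizing* if the spectral radius $\rho(A-L_XG)$ is less than one. The pair $(A,G)$ is *detectable* if $\rho(A-LG)<1$ for some $L$. The stabilizability of $(A,Q)$ assumed in [1] is automatic because $Q>0$.

**Theorem 5.1.** *Let A1–A4 hold, and let $(A,G)$ be detectable. For every $P_0\ge0$, the matrices $P_{k|k-1}$ converge to the unique stabilizing solution of $X=\Phi(X)$.*

*Proof.* The argument is the classical one for Riccati recursions [5], [11]. Completing the square gives

$$\Psi_L(X)\triangleq(A-LG)X(A-LG)^\top+LL^\top+Q=\Phi(X)+(L-L_X)N_X(L-L_X)^\top .$$

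On positive semi-definite matrices, $\Phi$ is thus the minimum of the monotone maps $\Psi_L$, and is itself monotone. Choosing $L$ with $\rho(A-LG)<1$ bounds the increasing sequence $\Phi^k(0)\le\Psi_L^k(0)$. It therefore converges to a fixed point $\Pi\ge Q$.

Put $B=A-L_\Pi G$. Then $\Pi-B\Pi B^\top\ge Q>0$, so $\rho(B)<1$. For any $X\ge0$,

$$\Phi^k(0)\le\Phi^k(X)\le\Psi_{L_\Pi}^k(X)=\Pi+B^k(X-\Pi)(B^\top)^k,$$

so $\Phi^k(X)\to\Pi$. Finally, any stabilizing solution $X$ solves the stable Lyapunov equation $X=\Psi_{L_X}(X)$. It is therefore positive definite, and so equals $\Pi$. ∎

## VI. Comparisons to Existing Results

### A. Earlier Derivations

Table I lists the steps of the derivation in [1] and what replaces them here.

**Table I.** The two derivations of the filter.

| Task | In [1] | Here |
|---|---|---|
| Existence of an optimal estimate | Projection theorem and a closedness argument | The error is checked to be orthogonal |
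| Inclusion of the new measurement | Orthogonal decomposition using an innovation subspace | Cancellation in (6) |
| Gain | Derive (7), transform it, and solve a matrix fixed-point equation | Lemma 4.1 |
| Posterior covariance | Quadratic expansion with a double integral, reduced using (7) | First identity in (6) |
| $S\ge0$, which justifies the matrix inverse | Wiener–Khintchine relation and Cholesky factorization | $S$ is the covariance of $u_k$ |

One could instead adapt [7], [8] and compress $z_k$ to $\int fz_k=Sx_k+u_k$. That route also needs Lemma 4.1. It must then show that compression loses nothing, invoke the Kalman filter theorem with a possibly singular noise covariance $S$, and convert the resulting gain to the form $P_kf$. The induction (5) replaces all three steps.

The derivation in [9] inverts the noise covariance and handles the measurement history by block elimination. It does not transfer directly, since here the noise covariance operator has no bounded inverse on $L_2$.

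Our induction uses $f$ only through Lemma 4.1. With a finite index set and $f=\gamma^\top R^{-1}$, the same lines prove the classical Kalman filter for invertible $R$.

### B. Two Examples

Let $d=n=1$ and $r(i)=e^{-\pi i^2}$.

*The space $M_k$ need not be closed,* contrary to [1, Cor. 4.1]. Take $m=1$, $R=r$, and $\gamma=r*r$, so that A1–A4 hold with $f=r$. The field $z_1$ is mean square continuous, so $z_1(0)$ is a limit of local averages and lies in the closure of $M_1$. If $z_1(0)=\int\phi z_1$ with $\phi\in L_1$, then correlating with $v_1(i)$ gives $r=r*\phi$. This forces $\bar\phi\equiv1$, contradicting the Riemann–Lebesgue lemma.

*The transpose in $f$ matters when $\bar R$ is complex.* Take $m=2$ and $\gamma=(r*r,\,0)^\top$. Let $v_k(i)=(a_k(i),\,a_k(i-1)+b_k(i))^\top$, where the $a_k$ and $b_k$ are independent centered fields with covariance $r$. Then

$$\bar R(\omega)=\bar r(\omega)\begin{bmatrix}1&e^{2\pi j\omega}\\ e^{-2\pi j\omega}&2\end{bmatrix},\qquad f(i)=\big(2r(i),\,-r(i-1)\big).$$

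The inverse transform of $\bar\gamma^\top\bar R^{-1}$ is instead $(2r(i),\,-r(i+1))$. It gives the same $S$ but a different gain, which is not optimal by the uniqueness in Theorem 4.2.

## VII. Conclusion

Under A1–A4, the optimal linear filter of [1] follows from one convolution identity and one induction. The pair of correlations (6) yields both optimality and the error covariance. Stationarity is used only to construct $f$ and to prove that the gain is unique.
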